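# Counting the Euclidean sections of the cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the Haar measure of the set of $n$-dimensional $(1+\varepsilon)$-Euclidean subspaces of $\ell_\infty^N$, $0<\varepsilon\le1$. Suppose that $\varepsilon$ is fixed and $n/\ln N$ has a limit strictly between the thresholds of the random and the existential Dvoretzky theorems. Then this measure is $\exp(-N^{\beta+o(1)})$, with an explicit $\beta$. In the same range we find the radius of a typical $(1+\varepsilon)$-spherical section. It moves from the Gaussian value to the value given by random $\varepsilon$-nets. We also show that the random threshold is $n=(4+o(1))\,\varepsilon\ln N/\ln(1/\varepsilon)$ when $\varepsilon\to0$ and $\varepsilon\ln N/\ln\ln N\to\infty$. For an arbitrary normed space $X$ of dimension at most $\ln N$, we bound the measure of the set of its copies in terms of the least dimension of a cube into which $X$ embeds.

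## 1 Introduction

Let $Q=[-1,1]^N$, and let $\mu$ be the Haar probability measure on the $n$-dimensional subspaces $E$ of $\mathbb R^N$. We call $E$ *$(1+\varepsilon)$-Euclidean* if its Banach–Mazur distance to $\ell_2^n$, as a subspace of $\ell_\infty^N$, is at most $1+\varepsilon$. We call it *$(1+\varepsilon)$-spherical* if the circumradius $R(E)$ and the inradius $r(E)$ of $Q\cap E$ satisfy $R(E)\le(1+\varepsilon)r(E)$.

For the cube, Dvoretzky's theorem ([D], [M]) has two thresholds. Schechtman [S] and Tikhomirov [T] showed that the range of a Gaussian matrix $G$, whose law is $\mu$, is likely to be $(1+\varepsilon)$-spherical up to a dimension of order $\varepsilon\ln N/\ln(1/\varepsilon)$, and no further. Gordon, Litvak, Pajor and Tomczak-Jaegermann [GLPT] showed that a matrix $\Gamma$ with independent rows uniform on the sphere reaches the optimal order $\ln N/\ln(1/\varepsilon)$. They closed by observing that the two models give sections of different radii, about $\sqrt{N/\ln N}$ for $G$ and $\sqrt{N/n}$ for $\Gamma$.

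Thus $\Gamma$ finds sections which are exceptional for $\mu$. How exceptional are they? And if a section is chosen uniformly among *all* almost spherical ones, does it have the radius given by $G$ or the one given by $\Gamma$?

We answer both questions. For $0<\varepsilon\le1$ put $D=1+\varepsilon$, $\tau=1-D^{-2}$, and

$$\alpha_2=2(D^2-1),\qquad \alpha_3=\frac{2}{\ln(1/\tau)},\qquad
\beta(\alpha)=\begin{cases}\dfrac\alpha2\ln\dfrac{2eD^2}{\alpha}-(D^2-1),&0<\alpha\le\alpha_2,\\[2mm] \dfrac\alpha2\ln\dfrac1\tau,&\alpha\ge\alpha_2.\end{cases}$$

The function $\beta$ is increasing and has a unique zero $\alpha_1$, and $\alpha_1<\alpha_2<\alpha_3$. As $\varepsilon\to0$, these numbers are asymptotic to $4\varepsilon/\ln(1/\varepsilon)$, $4\varepsilon$ and $2/\ln(1/\varepsilon)$.

Fix $\varepsilon$ and let $n/\ln N\to\alpha$. For $\alpha<\alpha_1$ most subspaces are $(1+\varepsilon)$-spherical, and for $\alpha>\alpha_3$ none is $(1+\varepsilon)$-Euclidean. For $\alpha_1<\alpha<\alpha_3$, both the spherical and the Euclidean subspaces have measure

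$$\exp\big(-N^{\beta(\alpha)+o(1)}\big).$$

This follows from Theorem 4.1, whose estimates are uniform in $n$ and $\varepsilon$. They also give the sharp constant in the theorem of Schechtman and Tikhomirov when $\varepsilon\ln N/\ln\ln N\to\infty$, and extend it to the Banach–Mazur distance (Corollary 4.5).

The answer to the second question changes at $\alpha_2$ (Theorem 5.1, again for fixed $\varepsilon$). For $\alpha_1\le\alpha\le\alpha_2$, a typical spherical section keeps the Gaussian circumradius $\sqrt{N/(2\ln N)}$. Beyond $\alpha_2$ it grows, and as $\alpha\uparrow\alpha_3$ its inradius approaches the value $\sqrt{N/n}$ given by $\Gamma$.

There are two complements. For any space $X$ of dimension $n\le\ln N$, Theorem 3.1 estimates the measure of the set of its copies through its embedding dimension. For $\varepsilon<1/2$ and $\alpha_2\le\alpha<\alpha_3$, no space in John's position has fewer Euclidean subspaces than $\ell_\infty^N$, at the level of the exponent $\beta$ (Proposition 4.6). The latter uses the recent work of Klartag and Moshe [KM].

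The role of the longest rows of $G$ goes back to [S] and [T]. Volume thresholds for Gaussian and spherical polytopes were found by Pivovarov [P], and radii of Euclidean sections of $\ell_p$-balls are studied in [SW]. Kabluchko and Sonnleitner [KS] proved large deviation principles for sections of fixed dimension of $\ell_p$-balls, $1\le p<2$. We know of no earlier determination of the measure, or of the typical radius, between the two thresholds.

## 2 Notation and preliminary results

We write $L=\ln N$, $k=n-1$ and $t=1/D$, so that $\tau=1-t^2$ and $3\varepsilon/4\le\tau\le\min(2\varepsilon,3/4)$. Throughout, $N$ exceeds an absolute constant. Except in Section 5, $c$ and $C$ are positive absolute constants which may change from line to line, and $\asymp$ means equivalence up to such constants.

The set of subspaces of $\ell_\infty^N$ within distance $1+\varepsilon$ of $X$ is denoted by $\mathcal E(X,\varepsilon)$. We put $\mathcal E(\varepsilon)=\mathcal E(\ell_2^n,\varepsilon)$, and write $\mathcal S(\varepsilon)\subset\mathcal E(\varepsilon)$ for the $(1+\varepsilon)$-spherical subspaces.

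Let $g,g_1,\dots,g_N$ be independent vectors with the standard Gaussian law $\gamma$ on $\mathbb R^n$. Let $G$ be the matrix with rows $g_i$, and let $E=G\mathbb R^n$. For $u\ge0$ one has $\mathbb P(|g|\ge\sqrt n+u)\le e^{-u^2/2}$, and by [DS, Theorem II.13]

$$\mathbb P\big(\text{all singular values of $G$ are within $\sqrt n+u$ of $\sqrt N$}\big)\ge1-2e^{-u^2/2}.\tag{1}$$

We use Chernoff's inequality in the following form. If $Z_i\in[0,b]$ are independent and $\sum\mathbb EZ_i\le a<1$, then

$$\mathbb P\Big(\sum Z_i\ge1\Big)\le(ea)^{1/b}.\tag{2}$$

Let $\sigma$ be the uniform probability on $S^{n-1}$, $n\ge2$, and let $\varphi(x)=\sigma\{u:|u_1|\ge x\}$. Then

$$\varphi(x)\le(1-x^2)^{k/2}\quad(0\le x\le1),\qquad \varphi(x)\asymp k^{-1/2}(1-x^2)^{k/2}\quad(1/4\le x\le1).\tag{3}$$

Indeed, $1-u_1^2$ has the law Beta$(k/2,1/2)$, which dominates Beta$(k/2,1)$. For the second estimate, insert a factor $y$ into $\varphi(x)\asymp\sqrt k\int_x^1(1-y^2)^{k/2-1}dy$. We also need the bound $\sigma\{u_1\ge x\}\le e^{-nx^2/2}$, $x\ge0$ ([B, Lemma 2.2]). Any subset of the unit ball of a $d$-dimensional normed space has a $\delta$-net of cardinality at most $(1+2/\delta)^d$.

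The next lemma reduces a Banach–Mazur estimate to finitely many positions. Here $h_K$ is the support function of $K$.

**Lemma 2.1** *Let $n\le7L$, let $K$ be a symmetric convex body with $n^{-1/2}B_2^n\subset K\subset B_2^n$, and let $X=(\mathbb R^n,h_K)$. Put $t'=t-N^{-3}$. There is a family of at most $e^{CL^3}$ nonzero $n\times n$ matrices with the following property. Outside an event of probability $2e^{-N/10}$, if $E\in\mathcal E(X,\varepsilon)$, then some $T$ in the family satisfies*

$$t'h_K(x)\le\max_i|\langle Tg_i,x\rangle|\le h_K(x)\qquad\text{for all }x\in\mathbb R^n.\tag{4}$$

**Proof:** By (1) we may assume that the singular values of $G$ lie in $[\sqrt N/2,2\sqrt N]$. If $E\in\mathcal E(X,\varepsilon)$, there is a matrix $A$ with $th_K(x)\le\|GA^*x\|_\infty\le h_K(x)$ for all $x$. Then $|GA^*x|\le\sqrt N|x|$, and so $\|A\|\le2$.

Take an $N^{-4}$-net in the operator norm ball of radius $2$, and let $A'$ be a point of the net closest to $A$. Since $|g_i|\le2\sqrt N$,

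$$|\langle(A-A')g_i,x\rangle|\le\zeta h_K(x),\qquad \zeta=2\sqrt n\,N^{-7/2}\le N^{-3}/2.$$

Hence $T=A'/(1+\zeta)$ satisfies (4). $\square$

## 3 Copies of a normed space in $\ell_\infty^N$

Let $m_X(\varepsilon)$ be the least $m$ such that $X$ embeds into $\ell_\infty^m$ with distortion at most $1+\varepsilon$. We first show that this number governs how rare the copies of $X$ are.

**Theorem 3.1** *Let $X$ be a normed space of dimension $n\le L$, let $1/N<\varepsilon\le1$, and put $m_\pm=m_X(\varepsilon\pm1/N)$. Then*

$$\mu(\mathcal E(X,\varepsilon))\le\exp\big(CL^3-m_+N^{-20\varepsilon}/10\big).$$

*If $m_-\le N$, then also $\mu(\mathcal E(X,\varepsilon))\ge\exp(-CL^2m_-)$.*

**Proof:** By John's theorem we may represent $X$ as in Lemma 2.1.

For the upper bound we may assume that $m_+\le N$, since otherwise the set is empty. Fix $T$ and put

$$p=\mathbb P(\|Tg\|_K>1),\qquad p'=\mathbb P(t'\le\|Tg\|_K\le1).$$

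If (4) holds, all the $Tg_i$ lie in $K$. Moreover, for $x\ne0$ the maximum in (4) is attained at an index with $\|Tg_i\|_K\ge t'$. These indices alone give an embedding of $X$ with distortion $1/t'\le D+1/N$, so there are at least $m_+$ of them.

Let $S=\{x:t'<\|Tx\|_K\le1,\ |x|^2\le10L\}$. Since $t'^{-2}-1\le4\varepsilon$, a change of variables gives

$$p\ge\gamma(S/t')\ge\int_Se^{-(t'^{-2}-1)|x|^2/2}\,d\gamma\ge N^{-20\varepsilon}\gamma(S).$$

Also $\mathbb P(|g|^2>10L)\le N^{-2}$. Thus $p'\le N^{20\varepsilon}p+N^{-2}$.

If $Np\ge m_+N^{-20\varepsilon}/10$, we bound the probability of (4) by $e^{-Np}$. Otherwise $Np'\le m_+/e^2$, and (2) bounds it by $e^{-m_+}$. Summing over $T$ gives the upper bound.

For the lower bound choose $v_1,\dots,v_{m_-}\in K$ with $\max_i|\langle v_i,x\rangle|\ge(t+\frac1{4N})h_K(x)$ for all $x$. Consider the event

$$|g_i-4Lv_i|\le N^{-2}\quad(i\le m_-),\qquad |g_i|^2\le10L\quad(i>m_-).$$

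Its probability is at least $\frac12e^{-CL^2m_-}$. On this event $g_i\in4LK$ for $i>m_-$, and

$$\Big(t+\frac1{4N}-N^{-2}\Big)h_K(x)\le\frac{\|Gx\|_\infty}{4L}\le(1+N^{-2})h_K(x).$$

Hence $E\in\mathcal E(X,\varepsilon)$. $\square$

**Remark.** A loss of the form $N^{-c\varepsilon}$ is unavoidable. For small fixed $\varepsilon$, take $X=\ell_2^n$ with $n\sim\alpha_1L/2$. By the results of the next section, $m_+\ge N^{c\varepsilon}$, while the measure tends to $1$.

## 4 The Euclidean case

For $X=\ell_2^n$ we can identify this loss. Put

$$M=\tau^{-k/2},\qquad H=N^{\beta(k/L)}.$$

**Theorem 4.1** *Let $2\le n\le N$ and $0<\varepsilon\le1$.*

*(i) If $M>N$, then $\mathcal E(\varepsilon)$ is empty.*

*(ii) If $M\le N$, then $\mu(\mathcal E(\varepsilon))\le\exp(CL^3-cH/\sqrt L)$.*

*(iii) If $M\le N/L^C$, then $\mu(\mathcal E(\varepsilon))\ge(1-1/L)\exp(-L^CH)$. If moreover $\varepsilon\ge N^{-1/3}$, the same lower bound holds for $\mu(\mathcal S(\varepsilon))$.*

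Part (i) is the classical cap estimate. If $\mathcal E(\varepsilon)\ne\emptyset$, there are $v_1,\dots,v_N\in B_2^n$ such that the sets $\{u:|\langle v_i,u\rangle|\ge t\}$ cover the sphere. So $1\le N\varphi(t)\le N/M$.

From now on $M\le N$. This implies $n\le7L$ and $\tau\ge N^{-2}$.

We need three lemmas. In the first two, $t$ is any number in $[1/4,1)$ and $\tau=1-t^2$. Define

$$q(s)=\mathbb P(|g|^2>s),\qquad w_t(s)=\mathbb P\big(|g|^2\le s,\ \langle g,e_1\rangle^2\ge t^2s\big),$$

$$F(s)=(es/k)^{k/2}e^{-s/2},\qquad V_t(s)=e^{-t^2s/2}F(\min(\tau s,k)).$$

The function $F$ is log-concave, with maximum $F(k)=1$.

**Lemma 4.2** *Let $s\ge k$.*

*(a) $cs^{-1/2}F(s)\le q(s)\le CF(s)$. For $s>k$ also $q(s)\le Cs^{-1/2}F(s)/(1-k/s)$.*

*(b) $c\tau s^{-1}V_t(s)\le w_t(s)\le CV_t(s)$.*

*(c) $\tau^{k/2}F(s)\le V_t(s)$, with equality if $\tau s\le k$. The function $V_t$ strictly decreases on $[k,\infty)$, and for $s'\ge s$*

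$$F(s)/F(s')\le\big(V_t(s)/V_t(s')\big)^{1/t^2}.$$

*(d) If $1/4\le t_1\le t_2<1$ and $\tau_j=1-t_j^2$, then $V_{t_1}(s)\le(\tau_1/\tau_2)^{k/2}e^{(t_2^2-t_1^2)s/2}V_{t_2}(s)$.*

**Proof:** By Stirling's formula the density of $|g|^2$ satisfies $f(x)\asymp x^{-1/2}F(x)$. In particular $\int_0^\infty F\le C\,\mathbb E|g|\le C\sqrt k$. For $x\ge0$, the ratio $F(s+x)/F(s)$ is at least $e^{-x/2}$. By log-concavity it is at most $F(k+x)$, and at most $e^{-(1-k/s)x/2}$. This gives (a).

For $x\ge t^2s$ we have the identity

$$F(x)(1-t^2s/x)^{k/2}=e^{-t^2s/2}F(x-t^2s).$$

Together with (3) it yields

$$w_t(s)=\int_{t^2s}^sf(x)\,\varphi\big(t\sqrt{s/x}\big)\,dx\asymp(ks)^{-1/2}e^{-t^2s/2}\int_0^{\tau s}F.$$

Put $z=\min(\tau s,k)\ge\tau k$. The last integral is at most $CkF(z)$. It is at least $\tau F(z)/4$, because $F\ge F(z)/2$ on $[z(1-\frac1{2k}),z]$. This gives (b).

The identity with $x=s$ gives the first claim of (c). The other claims follow from

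$$-2(\ln F)'=1-k/s,\qquad -2(\ln V_t)'=\min(1-k/s,\,t^2)\ge t^2(1-k/s).$$

Finally, (d) holds because $F(x)x^{-k/2}$ is decreasing. $\square$

The second lemma is a form of the Neyman–Pearson lemma. It shows that an ellipsoid cannot do better than the ball of the same Gaussian measure.

**Lemma 4.3** *Let $T\ne0$ be an $n\times n$ matrix, and define $s$ by $q(s)=\mathbb P(|Tg|>1)$. Then*

$$\mathbb E\Big[\mathbf 1_{\{|Tg|\le1\}}\,\sigma\{u:|\langle Tg,u\rangle|\ge t\}\Big]\le w_t(s).$$

**Proof:** Let $A=\{x:|Tx|\le1\}$. For $0<\lambda\le1$,

$$\gamma(\lambda A)=\lambda^n\int_Ae^{(1-\lambda^2)|x|^2/2}\,d\gamma.$$

The integrand is nondecreasing in $|x|$. So among sets of measure $\gamma(A)$, the integral is smallest for $\sqrt sB_2^n$. Therefore

$$\mathbb P(\lambda<|Tg|\le1)\le\mathbb P(\lambda<|g|/\sqrt s\le1).$$

The spherical measure in the statement equals $\varphi(t/|Tg|)$, a nondecreasing function of $|Tg|$ which vanishes near $0$. Hence the expectation does not exceed its value for $T=s^{-1/2}I$, which is $w_t(s)$. $\square$

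We return to $t=1/D$. Since $V_t(k)=1/M\ge1/N$, there is a unique $s_0\ge k$ with $V_t(s_0)=1/N$. Since $V_t(s)\le e^{-t^2s/2}$, we have $s_0\le8L$. Moreover,

$$NF(s_0)=H\le M.\tag{5}$$

Indeed, if $k\le\alpha_2L$, then $s_0=2D^2L$ and $NF(s_0)=H$ by substitution. If $k>\alpha_2L$, then $V_t(k/\tau)=e^{-k/\alpha_2}<1/N$. So $\tau s_0<k$, and (c) gives $NF(s_0)=M=H$. The inequality in (5) also follows from (c).

**Proof of Theorem 4.1 (ii):** Apply Lemma 2.1 with $K=B_2^n$. Note that $1-t'^2\le(1+2/N)\tau$.

Define $s_1\in[s_0,9L]$ by $V_t(s_1)=c_1/N$, where $c_1$ is a small absolute constant. By (b), (c) and (d), we can choose $c_1$ so that

$$w_{t'}(s)\le CV_{t'}(s_1)\le e^{-2}/N\qquad\text{for all }s\ge s_1.$$

By (a), (c) and (5), we have $Nq(s_1)\ge cH/\sqrt L$.

Fix $T$ and define $s$ as in Lemma 4.3. If $s\le s_1$, the right-hand inequality of (4) has probability at most $e^{-Nq(s_1)}$. If $s>s_1$, put

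$$Z_i=\mathbf 1_{\{|Tg_i|\le1\}}\,\sigma\{u:|\langle Tg_i,u\rangle|\ge t'\}.$$

Then $0\le Z_i\le\varphi(t')\le C/M$, and $\sum\mathbb EZ_i\le e^{-2}$ by Lemma 4.3. But (4) forces $\sum Z_i\ge1$, so by (2) its probability is at most $e^{-cM}$. Sum over $T$ and use $H\le M\le N$. $\square$

For the lower bound put $\delta=\tau/L^2$ and $\Lambda=2n\ln(3/\delta)\le CL^2$. The third lemma adapts the net and second moment arguments of [GLPT].

**Lemma 4.4** *Let $s\le20L$. Let $X_1,\dots,X_N$ be independent rotation invariant vectors with $|X_i|^2\le s$, $\mathbb E|X_i|^2\ge c$, and*

$$\sum_i\mathbb P\big(|\langle X_i,e_1\rangle|\ge(t+2\delta)\sqrt s\big)\ge\Lambda.$$

*With probability at least $1-1/L$, the range of the matrix $A$ with rows $X_i$ belongs to $\mathcal E(\varepsilon)$. If $\varepsilon\ge N^{-1/3}$, the same is true for $\mathcal S(\varepsilon)$.*

**Proof:** Take a union bound over a $\delta$-net of the sphere. Outside an event of probability $(3/\delta)^ne^{-\Lambda}\le L^{-2}$,

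$$(t+\delta)\sqrt s\,|x|\le\|Ax\|_\infty\le\sqrt s\,|x|\qquad\text{for all }x.$$

This proves the first claim.

Next, $\mathbb EA^*A=\lambda I$ with $\lambda\ge cN/n$, and

$$\mathbb E\|A^*A-\lambda I\|_{HS}^2\le\sum\mathbb E|X_i|^4\le sn\lambda.$$

So $\|A^*A-\lambda I\|\le\delta\lambda/2$ outside an event of probability $CL^3/(\delta^2N)$. For $\varepsilon\ge N^{-1/3}$ this probability is at most $L^{-2}$. The condition number of $A$ is then at most $1+\delta\le(t+\delta)/t$, which proves the second claim. $\square$

**Proof of Theorem 4.1 (iii):** We apply Lemma 4.4 to the $g_i$, conditioned on an event $\Omega$ which restricts each length separately. Then $\mathbb P(\Omega)$ remains to be estimated.

*Case 1: $\tau\ge1/(8L)$.* Put $a=C_1L\Lambda/\tau\le CL^4$. Since $aM\le N$, there is $s_2\in[k,s_0]$ with $V_t(s_2)=a/N$. By (b) and (d), $Nw_{t+2\delta}(s_2)\ge\Lambda$ if the absolute constant $C_1$ is large enough.

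Let $\Omega=\{\max_i|g_i|^2\le s_2\}$. By the central limit theorem, $\mathbb P(|g|^2\le k)\ge c$ uniformly in $n$. It follows that the conditioned vectors satisfy $\mathbb E|X_i|^2\ge c$, so Lemma 4.4 applies. It also follows that

$$\mathbb P(\Omega)\ge\exp(-CNq(s_2)).\tag{6}$$

By (a), (c) and (5), $Nq(s_2)\le Ca^4H$, as required.

*Case 2: $\tau<1/(8L)$.* Now $\alpha_2L<1\le k$, so $H=M$. Put $s=20L$ and

$$m=\lceil\Lambda/\varphi(t+3\delta)\rceil\le CL^{5/2}M\le N.$$

Let $\Omega$ be the event that $|g_i|^2\le s$ for all $i$, and $|g_i|^2\ge(1-\delta)^2s$ for $i\le m$. Since $(1-\delta)(t+3\delta)\ge t+2\delta$, Lemma 4.4 applies.

We have $q(s)\le N^{-3/2}$. The shell has probability at least $c\delta e^{-s/2}\ge N^{-13}$. Hence $\mathbb P(\Omega)\ge\frac12N^{-13m}\ge\exp(-L^4M)$. $\square$

**Corollary 4.5** *Let $N\to\infty$, and let $\varepsilon=\varepsilon(N)\in(0,1]$ satisfy $\varepsilon L/\ln L\to\infty$. Fix $\theta\in(0,1)$. If $n\le(1-\theta)\alpha_1L$, then $\mu(\mathcal S(\varepsilon))\to1$. If $n\ge(1+\theta)\alpha_1L$, then $\mu(\mathcal E(\varepsilon))\to0$.*

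**Proof:** Put $x=2D^2/\alpha_1$. The equation $\beta(\alpha_1)=0$ reads $(1+\ln x)/x=\tau$. Hence $\alpha_1\asymp\varepsilon/\ln(2/\varepsilon)$, and $\alpha_1L\to\infty$. For $\alpha\le2\alpha_1$,

$$\beta'(\alpha)=\tfrac12\max\big(\ln(2D^2/\alpha),\ln(1/\tau)\big)\ge c(1+\ln x)\ge c\varepsilon/\alpha_1.$$

Thus $H\le N^{-c\theta\varepsilon}$ in the first case and $H\ge N^{c\theta\varepsilon}$ in the second. Here $N^{c\theta\varepsilon}$ outgrows every power of $L$. In the first case also $M\le N^{\alpha_2/\alpha_3}\le N^{0.9}$. Apply Theorem 4.1 (the case $n=1$ is trivial). $\square$

We end this section by comparing the cube with other bodies. For $0<\varepsilon<1/2$, Klartag and Moshe [KM, Proposition 1.4] proved that, as $n\to\infty$, every normed space of dimension at least $(\tau^{-1/2}+o(1))^n$ has an $n$-dimensional $(1+\varepsilon)$-Euclidean subspace. An averaging argument, as in Varnavides [V], turns this into a measure estimate.

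**Proposition 4.6** *Fix $0<\varepsilon<1/2$ and $0<\alpha<\alpha_3$, and let $n/L\to\alpha$. Uniformly over the norms on $\mathbb R^N$ with $|x|\le\|x\|\le N|x|$, the $n$-dimensional $(1+\varepsilon)$-Euclidean subspaces of $(\mathbb R^N,\|\cdot\|)$ have measure at least $\exp(-M^{1+o(1)})$.*

After scaling, this covers all norms in John's position. By Theorem 4.1, the bound is attained by $\ell_\infty^N$ when $\alpha\ge\alpha_2$.

**Proof:** Fix $\varepsilon'<\varepsilon$ close to $\varepsilon$, and let $m\le N$ be the dimension given by [KM] for $\varepsilon'$. A Haar subspace can be generated by choosing a Haar $m$-dimensional subspace $W$, and then a Haar isometry $U:\ell_2^n\to(W,|\cdot|)$.

Given $W$, let $U_0$ be such an isometry with $(1+\varepsilon')$-Euclidean range. Put $\eta=(\varepsilon-\varepsilon')/(10N)$. By the net estimate and invariance, $\|U-U_0\|\le\eta$ with probability at least $(\eta/3)^{nm}$. In that case $|\,\|Ux\|-\|U_0x\|\,|\le N\eta\|U_0x\|$ for all $x$, so the range of $U$ is $(1+\varepsilon)$-Euclidean. Let $\varepsilon'\uparrow\varepsilon$. $\square$

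## 5 The radius of a typical spherical section

In this section $\varepsilon$ and $\alpha$ are fixed, and constants may depend on them. For $\alpha\le\alpha_2$ put $\rho=2D^2$. For $\alpha_2<\alpha<\alpha_3$ let $\rho$ be the unique solution, larger than $\alpha$, of

$$\rho-\alpha\ln(e\tau\rho/\alpha)=2.$$

On $[\alpha_2,\alpha_3)$ this solution decreases from $2D^2$ to $\alpha_3$.

**Theorem 5.1** *Fix $0<\varepsilon\le1$ and $\alpha_1\le\alpha<\alpha_3$, and let $N\to\infty$ with $n/L\to\alpha$. Let $E$ be distributed according to $\mu$ conditioned on $\mathcal S(\varepsilon)$. Then, in probability,*

$$r(E)\sqrt{\frac{\rho\ln N}{N}}\to1,\qquad \frac{R(E)}{r(E)}\to1+\varepsilon.$$

The estimates of Section 4 do not suffice when $\alpha>\alpha_2$. There one could produce a spherical section by placing $M^{1+o(1)}$ rows on a larger sphere, at a cost with the same exponent $\beta$. To exclude this we use the fact that caps cannot cover the sphere economically. The following lemma is in the spirit of the Coxeter–Few–Rogers bound [CFR], but allows caps of unequal sizes.

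**Lemma 5.2** *Let $n\ge6$, $t_*\ge1/3$, $0<\eta\le1/5$ and $h=t_*+\eta$. Define*

$$\psi(y)=1\quad(y\ge h),\qquad \psi(y)=n^{-1/2}\exp\Big(-\frac{n(h-y)^2}{64\eta}\Big)\quad(y<h).$$

*Suppose that $v_1,\dots,v_m\in B_2^n$ satisfy $\max_i\langle v_i,u\rangle\ge t_*$ for all $u\in S^{n-1}$. Then $\sum_i\psi(\langle v_i,x\rangle)\ge1$ for all $x\in S^{n-1}$.*

**Proof:** We may assume that all $d_i=h-\langle v_i,x\rangle$ are positive. Put $p_i=\exp(-nd_i^2/(32\eta))$, and order the indices so that the $p_i$ are nonincreasing. Let $j=\lfloor n/2\rfloor-1\ge n/4$. The hypothesis implies $m>n>j$.

Let $z$ be uniform on the unit sphere of $\{x,v_1,\dots,v_j\}^\perp$. This space has dimension at least $n/2$. Put $a^2=h^2/t_*^2-1\le8\eta$, so that $|x+az|=h/t_*$. By hypothesis some $i$ satisfies $\langle v_i,x+az\rangle\ge h$, that is, $\langle v_i,z\rangle\ge d_i/a$. Necessarily $i>j$.

For a given $i$, this event has probability at most $p_i$ by the cap bound. Hence $\sum_{i>j}p_i\ge1$, and

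$$\sum_i\sqrt{p_i}\ge j\sqrt{p_j}+1/\sqrt{p_j}\ge2\sqrt j\ge\sqrt n.\qquad\square$$

**Proof of Theorem 5.1:** We work with the unconditioned matrix $G$, and call an event *negligible* if its probability is $o(\mu(\mathcal S(\varepsilon)))$. Write $\beta=\beta(\alpha)\ge0$ and $g_*=\max_i|g_i|$.

For $x>\alpha$, the quantity $-L^{-1}\ln V_t(xL)$ converges to

$$t^2x/2\quad\text{if }\tau x\ge\alpha,\qquad x/2-(\alpha/2)\ln(e\tau x/\alpha)\quad\text{if }\tau x\le\alpha.$$

This limit is continuous in $(t,x)$, is strictly increasing in $x$, and equals $1$ at $x=\rho$. Hence $s_0/L$ and $s_2/L$ tend to $\rho>\alpha$.

Case 1 of the proof of Theorem 4.1 (iii) applies, with $a\le Cn^2\ln n$. The last estimate in (a), together with (c) and (3), gives

$$Nq(s_2)\le Cn^{-1/2}aM\le Cn\ln n/\varphi(t).$$

By (6) and Theorem 4.1 we therefore have both

$$\mu(\mathcal S(\varepsilon))\ge\exp(-N^{\beta+o(1)})\qquad\text{and}\qquad\mu(\mathcal S(\varepsilon))\ge\exp\big(-Cn\ln n/\varphi(t)\big).\tag{7}$$

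*Step 1: reduction to $g_*$.* Put $\kappa=(1-\alpha/\alpha_3)/3$, so that $\beta\le1-3\kappa$. By (1), the singular values of $G$ lie between $(1-N^{-\kappa})\sqrt N$ and $(1+N^{-\kappa})\sqrt N$, outside an event of probability $2\exp(-N^{1-2\kappa}/8)$. This event is negligible, and we discard it. Then $g_*^2\le4N$ and $r(E)=(1+o(1))\sqrt N/g_*$. If $E\in\mathcal S(\varepsilon)$, we also have

$$\|Gu\|_\infty\ge(t-2N^{-\kappa})g_*\qquad\text{for all }u\in S^{n-1}.\tag{8}$$

Fix $0<\theta<\rho-\alpha$. We show that $|g_*^2/L-\rho|\le\theta$ on $\{E\in\mathcal S(\varepsilon)\}$, up to a negligible event.

*Step 2: $g_*$ is not too small.* By (a) and (5), $Nq((\rho-\theta)L)\ge N^{\beta+c(\theta)}$ with $c(\theta)>0$. So the event $g_*^2\le(\rho-\theta)L$ is negligible.

*Step 3: $g_*$ is not too large.* Cover $[(\rho+\theta)L,4N]$ by $O(L^3)$ intervals $[s/(1+L^{-2}),s]$ with $s\ge(\rho+\theta)L$. Suppose that $g_*^2$ lies in one of them and that (8) holds. Then the vectors $\pm Y_i$, where $Y_i=g_i/\sqrt s$, satisfy the hypothesis of Lemma 5.2 with $t_*=t-L^{-2}$.

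Take $\omega=\sqrt{\ln n}$ and $\eta=\omega/n$. Since $\psi$ is nondecreasing, integrating the conclusion of the lemma gives $\sum Z_i\ge1$, where

$$Z_i=2\cdot\mathbf 1_{\{|Y_i|\le1\}}\int\psi(|\langle Y_i,u\rangle|)\,d\sigma(u).$$

We first bound $Z_i$ pointwise. We have

$$\psi(y)\le\mathbf 1_{\{y\ge h\}}+n^{-1/2}\sum_{j\ge0}e^{-j^2\omega/64}\,\mathbf 1_{\{y\ge t_*-j\eta\}}.$$

Since $h\ge t+\eta/2$, (3) gives $\varphi(h)\le Ce^{-c\omega}\varphi(t)$. It also gives $\varphi(x)\le Ce^{Cn(t-x)}\varphi(t)$ for all $x\le t$. (For $x<1/4$ use $\varphi(t)\ge e^{-Cn}$.) Therefore, for large $n$,

$$Z_i\le C\varphi(t)\big(e^{-c\omega}+n^{-1/2}e^{C\omega}\big)\le\varphi(t)/\ln^2n.$$

Next we bound the mean. For fixed $\xi>0$ and large $N$ we have $\psi(y)\le\mathbf 1_{\{y\ge t-\xi\}}+N^{-2}$. If $\xi$ is small enough in terms of $\theta$, then (b), (c) and the limit computed above give

$$\sum\mathbb EZ_i\le2Nw_{t-\xi}(s)+2/N\le CNV_{t-\xi}((\rho+\theta)L)+2/N\le N^{-c(\theta)}.$$

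By (2), the event $\sum Z_i\ge1$ has probability at most $\exp(-c(\theta)\,n\ln^2n/\varphi(t))$. By the second bound in (7), the union of these $O(L^3)$ events is negligible. This proves the claim about $r(E)$.

*Step 4: the circumradius.* For fixed $\alpha$, the exponent $\beta(\alpha)$ is strictly decreasing in $\varepsilon$. By Theorem 4.1 (i), (ii) and the first bound in (7), the event $E\in\mathcal S(\varepsilon')$ is negligible for each fixed $\varepsilon'<\varepsilon$. Hence $R(E)/r(E)\to1+\varepsilon$. $\square$

**Remark 1.** Let $\alpha_1<\alpha<\alpha_3$. An unconditioned Gaussian matrix has about $N^{\beta+o(1)}$ rows longer than $\sqrt{\rho L}$. By the proof, conditioning on $\mathcal S(\varepsilon)$ cuts the lengths off at $(1+o(1))\sqrt{\rho L}$. As $\alpha\uparrow\alpha_3$, the cutoff descends to the typical length $\sqrt n$, which is the normalization used in $\Gamma$. The corresponding inradius $\sqrt{N/n}$ is the largest possible, because $1/r(E)=\max_i|P_Ee_i|$ and $\sum_i|P_Ee_i|^2=n$.

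**Remark 2.** We have not determined the powers of $L$ in Theorem 4.1. When $M$ is close to $N$, even the positivity of the measure depends on the optimal density of coverings of the sphere by caps.
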